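\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{Endpoint Connectivity by Gradient Flows and Degeneracy of the
Wasserstein KL Divergence on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Kullback--Leibler divergence (WKL divergence) of two probability measures is defined through a time-independent potential whose gradient flow carries the first measure to the second in unit time. We prove that such a potential exists for every pair of smooth positive probability densities on a closed connected Riemannian manifold of dimension at least three. The transport is exact. The potential is Lipschitz on the whole manifold and smooth on an open set of full measure, on which its gradient flow is complete. It can moreover be chosen with arbitrarily small divergence, so the infimum over all such potentials vanishes for every pair. For potentials that are smooth everywhere, it follows that every positive sublevel set of WKL divergence is dense in total variation. Hence WKL divergence satisfies no inequality of Pinsker or Talagrand type, in contrast with its behavior on Gaussian measures.
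\end{abstract}

\section{Introduction}

Information geometry attaches a divergence to a Riemannian metric and an affine connection: one follows the geodesic $\gamma$ from $\mu$ to $\nu$ and evaluates $\int_0^1t\|\dot\gamma\|^2dt$ \cite{AA}. Ay \cite{Ay} applied this recipe to the Otto metric \cite{Otto} on the densities of a compact Riemannian manifold $M$ and to the $e_1$-connection, the conjugate of the mixture connection under that metric. Its geodesics are the curves $\mu_t=(\varphi_t)_*\mu$, where $\varphi_t$ is the gradient flow of a single function $f$. The divergence becomes
\[
D(f)=\int_0^1t\int_M|\nabla f|^2\,d\mu_t\,dt .
\]
The construction therefore rests on a boundary-value problem: given $\mu$ and $\nu$, find $f$ with $(\varphi_1)_*\mu=\nu$.

Datar and Ay \cite{DA} solved this problem for Gaussian measures on $\R^n$. They showed that there is exactly one quadratic solution up to a constant, computed the resulting WKL divergence, and proved that it is at least a quarter of the squared distance between the means. Stein, Datar and Ay \cite{SDA} extended the formula to elliptic families. For general densities they defined the divergence as an infimum over all connecting geodesics. Their work leaves open whether there is a connecting geodesic, and whether the infimum separates measures when it is not attained.

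The classical transport theorems do not answer these questions. Moser's flow \cite{Moser} and the displacement interpolation of an optimal map \cite{McCann} both have time-dependent velocity fields, and a generic diffeomorphism is not the time-one map of a flow \cite{Palis}. The closest existence result is due to De Nitti and Fern\'andez-Real \cite{DF}. They construct autonomous transporting fields on the line and assemble them along transport rays in higher dimensions, where the field is not required to be a gradient and its flow need not be unique. Autonomous flows, including those of gradient currents, are also used in \cite{BTM}, but there each particle moves until it reaches the support of the target. We know of no earlier exact solution of the boundary-value problem for general densities in dimension greater than one.

We prove that, when $\dim M\ge3$, every pair of smooth positive densities is joined by the gradient flow of a Lipschitz function $f$ that is smooth on an open invariant set of full measure. In addition, $D(f)$ can be made arbitrarily small (Theorem~\ref{thm:main}). Almost every particle follows a unique classical trajectory for all time, and $\nabla f$ is the distributional gradient of $f$ on all of $M$. The last property is essential, since every measurable vector field is almost everywhere the pointwise gradient of some continuous function \cite{MP}. The theorem also shows that the divergence defined by smooth potentials controls neither total variation nor Wasserstein distance (Corollary~\ref{cor:smooth}).

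The proof uses a freedom familiar from the one-dimensional problem \cite{DF}. The mass that an orbit carries during one unit of time can be prescribed, and it then determines the mass along the whole orbit. We concentrate this mass in short thick segments, one per unit of time, joined by very thin threads. The threads can be routed almost freely and lengthened until the travel time is one. An elliptic problem on thin slabs makes the transport exact. The thick segments fill a fixed fraction of the region not yet treated, and we iterate, as in convex integration \cite{Gromov}. The divergence is small because the weight $t$ makes early motion cheap: a particle travels first and then waits near its destination.

Section~\ref{sec:geometry} introduces connectors and the local constructions. Section~\ref{sec:main} proves the connectivity theorem and draws its consequences for WKL divergence. Appendix~\ref{app} solves the elliptic problem.

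\section{Gradient Flows: Connectors, Ascending Paths, and Bundles}\label{sec:geometry}

\noindent\textbf{Notation and conventions.}
The manifold $M$ is closed, connected and of dimension $n\ge3$. The probability measures $\mu,\nu$ have smooth positive densities, and
\[
\ell:=\log\frac{d\nu}{d\mu},\qquad \Delta_\mu f:=\operatorname{div}_\mu\nabla f .
\]
We write $\mu(x)$ for the density of $\mu$ with respect to Riemannian volume, and $B_r$ for the closed ball of radius $r$ in $\R^{n-1}$. Gradient flows run in the direction of increasing potential.

\subsection{Connectors and Their Canonical Divergence}

An open set $U$ is \emph{exact} for $f$ if $f$ is smooth on $U$, the flow $\varphi_t$ of $\nabla f$ is complete on $U$, and $(\varphi_1)_*(\mu|_U)=\nu|_U$. By Liouville's formula, the last condition is equivalent to
\begin{equation}\label{eq:exact}
\ell\circ\varphi_1+\int_0^1(\Delta_\mu f)\circ\varphi_s\,ds=0\qquad\text{on }U .
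\end{equation}
For an exact set, put
\[
D(f;U):=\int_U\int_0^1t\,|\nabla f|^2\circ\varphi_t\,dt\,d\mu
=\int_U\int_0^1(f\circ\varphi_1-f\circ\varphi_t)\,dt\,d\mu .
\]
The equality is integration by parts along orbits, as in \cite{Ay,DA}. A \emph{connector} from $\mu$ to $\nu$ is a Lipschitz function $f$ on $M$ with an exact set $U$ of full measure. In this case $D(f;U)=D(f)$. Each $\mu_t$ then has a density that is smooth and positive on $U$, and the $e_1$-geodesic equation $\partial_t\mu_t+\operatorname{div}(\mu_t\nabla f)=0$ holds on $M$ in the sense of distributions.

\subsection{Ascending Paths and Their Cost}

A \emph{state} is a pair $(F,\Omega)$, where $F:M\to(-\infty,-1)$ is Lipschitz and $\Omega$ is an open set on which $F$ is smooth and has no critical points. In the iteration, $\Omega$ is the region not yet treated. A piecewise smooth path $\gamma$ in $\Omega$ is \emph{ascending} if $(F\circ\gamma)'>0$. Its \emph{duration} and \emph{cost} are
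\[
T(\gamma):=\int\frac{|\gamma'|^2}{(F\circ\gamma)'},\qquad
\cA(\gamma):=\int|F\circ\gamma|\,\frac{|\gamma'|^2}{(F\circ\gamma)'}\ \ge\ T(\gamma).
\]
Both are independent of the parametrization. The duration is the travel time along $\gamma$ if $\gamma$ is made into a gradient line without changing $F$ on it. Write $\cA(x,y)$ for the infimum of the costs of ascending paths from $x$ to $y$. For such a path, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\operatorname{length}(\gamma)^2\le T(\gamma)\,(F(y)-F(x)),\qquad
\operatorname{length}(\gamma)\le T(\gamma)\Lip F .
\end{equation}

The next lemma shows that costs survive a modification of the state, provided that finitely many paths are protected and remain accessible.

\begin{lemma}[Rerouting]\label{lem:reroute}
Let $(F,\Omega)$ be a state, let $K^+\subset\Omega$ be a compact neighborhood of a compact set $K$, and let $L\ge\Lip F$ and $0<\eta<\frac12$. There is $\delta>0$ with the following property. Let $(F',\Omega')$ be a state, with cost $\cA'$, such that $F'=F$ outside $K$, $\Lip F'\le L$ and $\Omega\setminus K\subset\Omega'\subset\Omega$. Suppose that $Z\subset\Omega'$ satisfies:
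\begin{enumerate}
\item[(a)] for each $x\in K^+\cap\Omega'$ there are $z,z'\in Z$ with $\cA'(x,z)<\delta$ and $\cA'(z',x)<\delta$;
\item[(b)] $\cA'(z,z')\le\cA(z,z')+\delta$ for distinct $z,z'\in Z$.
\end{enumerate}
Then
\begin{equation}\label{eq:persist}
\cA'(x,y)\le\cA(x,y)+\eta\quad\text{if }x,y\in\Omega',\ \dist(x,y)\ge\eta,\ \cA(x,y)\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
First, $\min(\cA,1)$ is continuous off the diagonal of $\Omega^2$. To see this, take disjoint charts around two distinct points, with $F$ as first coordinate. Consider a path of cost less than one whose endpoints $x,y$ are near these points. It has an initial piece of a fixed length $r$ well inside the first chart. By \eqref{eq:CS}, this piece is parametrized by $u=F\in[u_0,u_1]$ with $u_1-u_0\ge r^2$. Adding $(x'-x)(u_1-u)/(u_1-u_0)$ moves the initial point to $x'$ and multiplies the cost by $1+o(1)$ as $x'\to x$, uniformly in the path. The terminal point is treated in the same way.

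Now take $x,y$ as in \eqref{eq:persist} and a path of cost less than $\cA(x,y)+\eta/4$. If it misses $K$, there is nothing to prove. Otherwise let $x_1,y_1$ be its first and last points in $K^+$; both lie in $\Omega'$. The piece between them has length at least $r:=\min(\eta,\dist(K,M\setminus K^+))$, so $\dist(x_1,y_1)\ge r^2/L$ by \eqref{eq:CS}. Choose $z$ for $x_1$ and $z'$ for $y_1$ as in (a). They lie within $L\delta$ of $x_1$ and $y_1$. For small $\delta$, uniform continuity gives $\cA(z,z')\le\cA(x_1,y_1)+\eta/4$. Replacing the middle piece by a path through $z$ and $z'$ gives $\cA'(x,y)\le\cA(x,y)+\eta/2+3\delta$.
\end{proof}

\subsection{Exact Sets inside a Bundle of Orbits}

Let $G$ be smooth on an open set $O\subset M$. A \emph{bundle} for $G$ is an embedding $\Phi:\R\times B_9\to O$ with $\partial_t\Phi=\nabla G\circ\Phi$, such that $\Phi(t,\cdot)$ converges uniformly to points $p_\pm\in O$ as $t\to\pm\infty$, and $\nabla^2G(p_\pm)=0$. Write $\Phi^*\mu=m_G\,dt\,d\xi$, and let $\Xi:=\{(x',r)\in\R^{n-2}\times\R:|x'|<1,\ |r|<1\}$.

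\begin{proposition}[Exact sets with a prescribed mass profile]\label{prop:exact}
Let $\Phi$ be a bundle with $\ell(p_-)<0<\ell(p_+)$ and $\|\partial_\xi\Phi\|\le\alpha|\partial_t\Phi|$. Let $m$ be a smooth function on $\R\times B_9$ with
\begin{equation}\label{eq:profile}
0<m\le\tfrac1{10}m_G,\qquad m(t,\xi)=e^{\ell(\Phi(t+1,\xi))}\,m(t+1,\xi).
\end{equation}
For all small $\varepsilon>0$ there are a Lipschitz function $h_\varepsilon$ on $M$ and an open set $U_\varepsilon\subset\Phi(\R\times B_2)$ with the following properties.
\begin{enumerate}
\item[(a)] The function $h_\varepsilon$ is smooth away from $p_\pm$ and vanishes outside $\Phi(\R\times B_4)$. It satisfies $|h_\varepsilon|\le C\varepsilon$ and $|\nabla h_\varepsilon|\le C\varepsilon|\nabla G|$, with $C$ independent of $\varepsilon$.
\item[(b)] The set $U_\varepsilon$ is exact for $G+h_\varepsilon$. Its boundary is null and contains $p_\pm$. As $\varepsilon\to0$, the measure $\Phi^*(\mu|_{U_\varepsilon})$ converges weakly, with its total mass, to $m\,dt\,d\xi$ on $\R\times\Xi$.
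\item[(c)] Each point of $\Phi(\R\times B_5)\setminus\overline{U_\varepsilon}$ can be joined within this set to $\Phi(\R\times\partial B_5)$, and from $\Phi(\R\times\partial B_5)$, by paths ascending for $G+h_\varepsilon$. Their durations are at most an absolute constant times $\alpha$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app}.

\subsection{Bundles around a Prescribed Curve}\label{sec:tube}

Fix a state $(F,\Omega)$, a compact set $K\subset\Omega$, and numbers $L\ge\max(1,\Lip F)$ and $\eta\in(0,1)$. Choose smooth cutoffs $\chi,\chi_1:[0,\infty)\to[0,1]$ equal to one on $[0,10]$. Let $\chi$ be supported in $[0,11]$. Let $\chi_1$ satisfy $|r\chi_1'(r)|\le\eta/(2L)$ and be supported in some $[0,R]$ with $R\ge11$.

Let $\gamma:[s_-,s_+]\to K$ be a smooth unit-speed curve such that $V:=(F\circ\gamma)'$ is positive in the interior and has double zeros at the endpoints. The equation $ds/dt=V$ defines a time $t\in\R$ along $\gamma$. In Fermi coordinates $(s,y)$ with a parallel normal frame,
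\[
F=F(\gamma(s))+\mathbf n(s)\cdot y+q(s,y),\qquad q=O(|y|^2).
\]
Given a smooth function $\varsigma:[s_-,s_+]\to(0,1]$ and an integer $N$, put
\[
\rho:=(V\varsigma)^N,\qquad z:=y/\rho,\qquad \kappa:=V\rho'/\rho=N(V'+V\varsigma'/\varsigma),
\]
and define
\[
F^\gamma:=F(\gamma(s))+(1-\chi_1(|z|))\,\mathbf n\cdot y+(1-\chi(|z|))\,q+\tfrac12\chi(|z|)\,\kappa|y|^2 .
\]
This differs from $F$ only in the \emph{tube}, the closure of $\{|z|\le11\}\cup\{|z|\le R,\ \mathbf n(s)\ne0\}$. Note that $\mathbf n=0$ wherever $\gamma$ follows a gradient line of $F$. We assume that the Fermi coordinates are injective on the tube, and put $F^\gamma=F$ outside it. Let $\Gamma(s)\ge1$ bound the first five derivatives of $\gamma$ and $\varsigma$ at $s$.

\begin{lemma}\label{lem:tube}
The integer $N$ can be fixed, depending only on $n$, so that the following holds whenever $\vartheta:=\sup_s\Gamma^N\varsigma$ is small. The required smallness and the implied constants depend on $F,K,L,\chi,\chi_1$, but not on $\gamma$ or $\varsigma$.
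\begin{enumerate}
\item[(a)] We have $|F^\gamma-F|=O(\vartheta)$ and $\Lip F^\gamma\le\Lip F+\eta/2+O(\vartheta)$. In the tube, $\partial_sF^\gamma=V+O(\vartheta V^2)$. Also $\rho+|\rho'|=O(\vartheta V^2)$.
\item[(b)] On $\{|z|\le10\}$, $F^\gamma$ equals $G:=F(\gamma(s))+\frac12\kappa|y|^2$. This function has a bundle $\Phi$ that is $O(\vartheta)$-close in $C^1$ to the identity in the coordinates $(t,z)$. Moreover, $\|\partial_\xi\Phi\|=O(\vartheta)|\partial_t\Phi|$, and $m_G=(1+O(\vartheta))\,\mu(\gamma)V\rho^{n-1}$ at the corresponding value of $s$.
\item[(c)] Let $(s_0,y_0)$ lie in the tube with $s_-<s_0<s_+$, and let $e$ be a unit vector with $e\cdot y_0\ge0$. The \emph{escape line}
\[
u\longmapsto\bigl(s_0\pm u,\ y_0+uV(s_0)e/(8L)\bigr),\qquad 0\le u\le40LR\rho(s_0)/V(s_0),
\]
is ascending for $F^\gamma$ (after reversal, for the minus sign) and has duration $O(\vartheta)$. Along it $|y|$ increases and $\rho=(1+O(\vartheta))\rho(s_0)$. At its end, $e\cdot y\ge5R\rho(s_0)$.
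\end{enumerate}
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $O(\vartheta V^2)$. A product of $\rho$ with at most $N-2$ factors from $\Gamma,V^{-1},\varsigma^{-1}$ is negligible. Every error term below is bounded by a sum of products of $\rho$ with such factors, and the number of factors does not depend on $N$. This fixes $N$.

In Fermi coordinates $g^{ss}-1$ vanishes to first order in $y$, while $g^{sy}$ and $g^{yy}-I$ vanish to second order. For $|z|\le7R$, up to negligible terms,
\[
\partial_sF^\gamma=V,\qquad
\partial_yF^\gamma=(1-\chi_1)\mathbf n-|z|\chi_1'\,(\mathbf n\cdot\hat y)\hat y,\qquad \hat y=y/|y| .
\]
Since $V^2+|\mathbf n|^2=|\nabla F(\gamma)|^2$, this proves (a). Along an escape line the changes of $\log V$ and $\log\rho$ are negligible. The derivative of $\pm F^\gamma$ is therefore at least $V/2$, and the duration is $O(\rho/V^2)$. This proves (c).

The function $\kappa$ is smooth up to the endpoints, where $V=V'=\kappa=0$. Hence $G$ extends smoothly past the endpoints and has zero Hessian there. Its gradient flow is $\dot s=V+E_1$, $\dot y=\kappa y+E_2$, where $E_j$ vanishes to order $j$ in $y$. Thus
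\[
\dot t=1+E_1/V,\qquad \dot z=E_2/\rho-z\,(\rho'/\rho)E_1 .
\]
The difference between this field and $\partial_t$ is negligible, together with its first derivatives in $(t,z)$. Since $\int V^2dt\le\osc F$, Gronwall's inequality shows that the flow starting from $\{t=0,\ |z|\le9\}$ stays $O(\vartheta)$-close to the identity in $C^1$ for all time. The rest of (b) follows because $|\partial_t|=(1+O(\vartheta))V$ and $|\partial_{z_i}|=(1+O(\vartheta))\rho$.
\end{proof}

\section{Endpoint Connectivity and the Wasserstein KL Divergence}\label{sec:main}

Throughout this section, fix $D_0\in(0,\frac14)$ and put $C_0:=4+4\sup|\ell|$.

\subsection{Insertion of Exact Sets}

Let $(F,\Omega)$ be a state and $o\in\Omega$. Near $o$ use coordinates $(x_1,x'')$, where $x_1=(F-F(o))/|\nabla F(o)|$ and $x''$ consists of normal coordinates on the level set of $o$, extended to be constant along gradient lines. We call the $x_1$-direction vertical, so that vertical lines are gradient lines. A \emph{box} with center $o$ is a set $A=(-r,r)^n$ whose enlargement $\hat A=[-3r,3r]^n$ lies in $\Omega$. Put
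\[
V_A:=|\nabla F(o)|,\qquad \mu_A:=\mu(o),\qquad o_A^\pm:=(\pm2r,0).
\]
Fix a sufficiently small $\delta_0>0$ depending only on $n$. A box is \emph{small} if the metric, $|\nabla F|$ and the density of $\mu$ agree on $\hat A$ with their values at $o$ up to factors $1\pm\delta_0$, and
\begin{equation}\label{eq:small}
\osc_{\hat A}F+r\sup|F|/V_A\le\delta_0D_0 .
\end{equation}
A \emph{chain of capacity $J$} is a sequence of two or three small boxes, with numbers $\lambda_A\in(0,1]$, such that:
\begin{itemize}
\item $\lambda_A\mu(A)=J$, and $|\ell|\le C_0\lambda_A$ on $\hat A$, for every box;
\item $\ell\le-\lambda_A$ on $\hat A$ for the first box, and $\ell\ge\lambda_A$ on $\hat A$ for the last;
\item $\cA(o_A^+,o_{A'}^-)<D_0$ for consecutive boxes $A,A'$.
\end{itemize}

\begin{proposition}[Insertion]\label{prop:insert}
There is $c_0\in(0,1)$, depending only on $n$ and $C_0$, with the following property. Given finitely many chains of capacity $J$ whose enlarged boxes are pairwise disjoint, and given $\eta>0$, there are an open set $U'$ with null boundary and $\overline{U'}\subset\Omega$, and a state $(F',\Omega')$ with $\Omega'=\Omega\setminus\overline{U'}$, such that:
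\begin{enumerate}
\item[(i)] $F'=F$ outside a compact subset of $\Omega$, $|F'-F|\le\eta$, and $\Lip F'\le\Lip F+\eta$;
\item[(ii)] $U'$ is exact for $F'$, and $D(F';U')\le2D_0\,\mu(U')$;
\item[(iii)] $\mu(U'\cap A)\ge c_0\mu(A)$ for every box, and $\mu(U'\setminus\bigcup A)\le\eta$;
\item[(iv)] the cost estimate \eqref{eq:persist} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\eta<\frac12$. After Step~1, four small parameters are chosen in the order $\tau,\varsigma_0,p_0,\varepsilon$.

\medskip\noindent\textit{Step 1: protected paths.}
For consecutive boxes $A,A'$ choose an ascending path from $o_A^+$ to $o_{A'}^-$ of cost less than $D_0$, and call it a \emph{link}. Let $K\subset\Omega$ be a compact set containing the links and the enlarged boxes in its interior. Put $L=1+\Lip F$. Take $K^+$ and $\delta$ as in Lemma~\ref{lem:reroute}, and $\chi,\chi_1,R$ as in Section~\ref{sec:tube}.

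Choose $\delta'\ll\delta$. Then choose a finite set $Z\subset\Omega$ that contains a point within distance much less than $\delta'\min_{K^+}|\nabla F|$ of each point reached from $K^+$ by the flow of $\nabla F$ at time $\pm\delta'$. For distinct $z,z'\in Z$ with $\cA(z,z')<\infty$, choose a path of cost less than $\cA(z,z')+\delta$, and call it a \emph{road}. Let $\mathcal N$ be a neighborhood of $Z$, the roads and the links whose closure occupies at most one percent of each box.

\medskip\noindent\textit{Step 2: slots.}
For small $\tau$, put
\[
k_\tau:=\lceil\tau^{-1/2}\rceil,\qquad I:=\lceil\tau^{-7nN}\rceil,\qquad m_*:=c_*J/(I\tau),
\]
where $c_*>0$ will depend only on $n$. Each chain will carry $I$ curves, called \emph{strings}. In each box of its chain, a string passes through a list of cylinders, called \emph{slots}, with the following weights ($\lambda=\lambda_A$):
\[
\begin{array}{ll}
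\text{first box:}&\underline1,\ e^{-\lambda(k_\tau-1)},\dots,e^{-\lambda},\ 1;\\
\text{middle box, if present:}&1,\dots,1\quad(\lceil1/\lambda\rceil\text{ entries});\\
\text{last box:}&1,\ e^{-\lambda},\dots,e^{-\lambda(k_\tau-1)},\ \underline1 .
\end{array}
\]
The two underlined entries are the \emph{end slots}; the others are \emph{inner slots}. Each list has sum at most $3/\lambda_A$.

Divide $A$ into coordinate cubes, called cells, of side $h=20\tau V_A$, discarding incomplete ones. A slot of weight $a$ is a closed vertical cylinder of height $h/2$ and radius $30b$, where
\begin{equation}\label{eq:b}
\mu_AV_Ab^{n-1}=m_*a ,
\end{equation}
contained in the central cube of side $h/2$ of a cell. Note that $b=O(\tau^{7N})$. The slots of a string in $A$ must occupy a stack of vertically consecutive cells that miss $\mathcal N$.

Stacks have height $O(\tau^{1/2})$, so for small $\tau$ at least half of the cells are bottoms of admissible stacks. Distribute the $I$ strings evenly among these stacks. A cell occurs at a given position in at most one stack. The slots assigned to a cell therefore have total base area at most
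\[
C(n)\,\frac{Ih^n}{(2r)^n}\cdot\frac{m_*}{\lambda_A\mu_AV_A}\le C(n)\,c_*h^{n-1}.
\]
For small $c_*$ they can be placed disjointly: proceed in order of decreasing radius, putting each new center outside the doubles of the earlier bases.

The slots leave free the vertical edges of the cells and horizontal layers of height $h/2$. From a point not interior to a slot, one can move vertically to the next free layer. While ascending through a free layer, one can move sideways by the width of a cell at bounded slope. Consequently there are ascending paths of the following kinds that avoid the interiors of the slots:
\begin{enumerate}
\item[(P1)] from any point of $K^+$ not interior to a slot to $Z$, and from $Z$ to that point, with cost $O(\delta')<\delta/2$;
\item[(P2)] from a slot to the next slot of its string in the same box, with duration $O(\tau)$;
\item[(P3)] within $\hat A$, from the top of a slot to $o_A^+$ and from $o_A^-$ to the bottom of a slot, with duration at most $C(n)r/V_A$.
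\end{enumerate}
The constant in (P1) is independent of $\delta'$ and $\tau$. The path can end at the required point of $Z$ because $\mathcal N$ meets no slot.

\medskip\noindent\textit{Step 3: strings.}
A string follows the axis of each of its inner slots. Consecutive slots in one box are joined by (P2). Consecutive boxes are joined by (P3) and the link. Smooth these joining pieces, keeping them vertical near their ends and otherwise away from the slots. Since $n\ge3$, a small perturbation makes them disjoint from each other, from the roads, and from $Z$.

By \eqref{eq:small}, the duration between the centers of consecutive slots is less than one. We make it exactly one by adding a horizontal oscillation $\psi_0(x_1)\sin(\omega x_1)$ to the vertical piece just below the later slot. Here $\psi_0$ is a bump of such small support and height that disjointness is kept. The duration is continuous in $\omega$ and tends to infinity, so a suitable $\omega$ exists.

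In its last slot, the string follows the axis up to the center. It then follows a fixed curve in the $(x_1,x_2)$-plane, scaled by $b$. This fixed curve starts vertically, lies in the unit ball, is ascending except at its endpoint, and ends like $x_1=x_2^3$, $x_2\uparrow0$. In the first slot we use its reflection. Each string is now a curve of the type considered in Section~\ref{sec:tube}. It passes the centers of its slots at consecutive integer times, and we assign time $0$ to the top slot in the first box.

\medskip\noindent\textit{Step 4: tubes.}
Let $\psi$ be a cutoff equal to one on $[-2,2]$ and supported in $[-3,3]$. On each string put $\varsigma=\varsigma_0+\varsigma_1$, where $\varsigma_0$ is a positive constant and $\varsigma_1$ vanishes outside the slots. In an inner slot with central time $k$, let
\[
\varsigma_1=V_A^{-1}b^{1/N}\psi\bigl((t-k)/\tau\bigr).
\]
In an end slot let $\varsigma_1=\exp(-\tau^{-1/4})\psi((t-k)/\tau)$ on the axis, continued as a constant on the final curved piece.

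In inner slots, $\varsigma_1=O(\tau^7)$ and $\Gamma=O(1)$. In end slots, $\Gamma\le\tau^{-C}$. Thus $\vartheta\le\tau^6$ once $\tau$, and then $\varsigma_0$, is small. In an inner slot $\mathbf n=0$, so the tube has radius at most $12b$. In an end slot its radius is smaller than any power of $\tau$. Elsewhere its radius tends to zero with $\varsigma_0$. Hence the tubes are embedded, pairwise disjoint, contained in $K$, and disjoint from $Z$ and the roads. Apply Lemma~\ref{lem:tube} to every string.

\medskip\noindent\textit{Step 5: mass profiles and exactness.}
Fix a string and its bundle $\Phi$. Choose a smooth function $\Lambda$ with
\[
\Lambda(t+1,\xi)-\Lambda(t,\xi)=\ell(\Phi(t+1,\xi)),\qquad \Lambda=0\ \text{ for }|t|\le\tfrac14 .
\]
To construct it, multiply $\ell\circ\Phi$ on $[-\frac14,\frac54]$ by a function rising from $0$ to $1$ on $[\frac14,\frac34]$, and extend by the recursion. Let $p(t)\in[p_0,1]$ be smooth and $1$-periodic, equal to $1$ for $|t|\le\tau/2$ and to $p_0$ for $\tau\le|t|\le\frac12$. Put
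\[
m:=\tfrac1{20}e^{-2C_0}\,m_*\,p(t)\,e^{-\Lambda}.
\]
This satisfies the recursion in \eqref{eq:profile}. We check that $m\le m_G/10$.

Let $|t-k|\le\tau$, where $k$ is the central time of an inner slot of weight $a$. Summing the bounds on $\ell$ over the intervening slots gives
\begin{equation}\label{eq:weights}
e^{-3C_0}a^{C_0}\le e^{-\Lambda}\le e^{2C_0}a .
\end{equation}
By \eqref{eq:b} and Lemma~\ref{lem:tube}(b), $m_G\ge m_*a/2$ at these times, as required. Next consider the times that are within $\tau$ of, or beyond, the center of an end slot. There $|t|\ge\tau^{-1/2}-1$, and $V\ge\tau^C|t|^{-2}$ because $V$ has a double zero. With constants independent of $\tau$,
\[
m\le Ce^{-c|t|},\qquad m_G\ge\tau^C\exp(-C\tau^{-1/4})\,|t|^{-C}.
\]
The inequality follows for small $\tau$. The remaining times form a bounded set on which $p=p_0$, and we take $p_0$ small.

Apply Proposition~\ref{prop:exact} to every bundle, with $\alpha=O(\vartheta)$. Let $F'=F^\gamma+h_\varepsilon$ in each tube and $F'=F$ elsewhere, and let $U'$ be the union of the sets $U_\varepsilon$. For small $\varepsilon$, the function $F'$ is smooth and has no critical points in $\Omega$ away from the endpoints of the strings, which lie in $\overline{U'}$. Hence $(F',\Omega')$ is a state, (i) holds, and $U'$ is exact.

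By Proposition~\ref{prop:exact}(b) and \eqref{eq:weights},
\[
\mu(U'\cap A)\ge c\,Im_*\tau\sum a^{C_0}\ge c_0J/\lambda_A=c_0\mu(A).
\]
Here the sum runs over the inner slots of one string in $A$, and $c,c_0$ depend only on $n$ and $C_0$. In the limit $\varepsilon\to0$, the points with $\dist(t,\mathbb Z)>\tau$ have total mass $O(p_0)$. All other points lie in the boxes. This proves (iii).

To bound the divergence, consider a point with $|t-k|\le\tau$ for an integer $k$. Up to $O(\tau)$ and an error that vanishes with $\varepsilon$, its contribution is
\[
\int_0^1\bigl(F(\gamma(k+1))-F(\gamma(k+s))\bigr)\,ds ,
\]
where the string $\gamma$ is parametrized by time. If this part of the string stays in one enlarged box, the integral is at most $\delta_0D_0$. Otherwise it passes from $A$ to the next box $A'$. Up to the end of the link, bound the integrand by $|F(\gamma)|$, which is allowed because $F<0$. This contributes at most the cost, which is less than $D_0+C(n)\delta_0D_0$. The rest, including the oscillation, lies in $\hat A'$ and contributes at most $\delta_0D_0$. Taking $p_0$ and $\varepsilon$ small proves (ii).

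\medskip\noindent\textit{Step 6: access to the protected paths.}
The roads miss the tubes, so condition (b) of Lemma~\ref{lem:reroute} holds. We verify (a) for paths to $Z$; paths from $Z$ are constructed in the same way with the direction reversed. Let $x\in K^+\cap\Omega'$. By Proposition~\ref{prop:exact}(c), at cost $O(\vartheta)$ we may assume that $x$ is not interior to any $\Phi(\R\times B_5)$. Escape lines from such points miss $\Phi(\R\times B_4)$, and therefore miss $\overline{U'}$. Let $S$ be the union of the open cylinders concentric with the slots, with $\frac45$ of their height and $\frac9{10}$ of their radius. The parts of the tubes where $\varsigma_1\ne0$ lie in a compact subset of $S$ that is independent of $\varsigma_0$.

Suppose first that $x\in S$. We reach the side of the slot at cost $O(\tau)$. In an inner slot $\nabla F'=\nabla F+O(\vartheta)$, so we move upward at $45^\circ$ away from the axis. In an end slot, we move upward at $45^\circ$ away from the plane $\Pi$ that contains the curve. If this path meets the tube, follow an escape line with $e$ normal to $\Pi$, which exists because $n\ge3$. It ends at distance at least $4R\rho$ from $\Pi$. Then resume moving away from $\Pi$. Since $\rho'=O(\vartheta)$, the tube is not met again. In both cases we reach the side of the slot before its top, because $b\ll\tau$.

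It remains to treat the compact set $K^+\setminus S$. Let $x_0$ belong to it. If $x_0$ is on no string, leave the slot sideways if necessary, follow (P1), and perturb the path off the strings. The same path, adjusted near its initial point, serves a neighborhood of $x_0$. If $x_0$ is on a string, fix a unit normal $e$. Follow the two escape lines with directions $e$ and $-e$, continued to a small length independent of $\varsigma_0$. They are ascending both inside and outside the tube, and they end at points of the kind already treated. Each point under consideration near $x_0$ follows a parallel line, with the sign chosen so that $\pm e\cdot y\ge0$.

Finitely many of these neighborhoods cover $K^+\setminus S$. They depend only on the strings and slots. Apart from the initial escape lines, the chosen paths keep a positive distance from the strings, so they miss the tubes when $\varsigma_0$ is small. The total cost is less than $\delta$, and Lemma~\ref{lem:reroute} gives (iv).
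\end{proof}

\subsection{The Initial Potential}

Put $\lambda:=2|\ell|/C_0$ and $\sigma:=\lambda\mu$. Then $\lambda\le\min(\frac12,\frac12|\ell|)$.

\begin{lemma}\label{lem:initial}
Let $\mu\ne\nu$ and $c_2>0$. There are a state $(F_0,\Omega_0)$ with $F_0\le-2$ and $M\setminus\Omega_0$ finite, disjoint open sets $P,W,Q$ whose union has full measure, and smooth open discs $P_0\subset P$ and $Q_0\subset Q$ with the following properties. We have $\ell<0$ on $\overline P$, $\ell>0$ on $\overline Q$, and
\[
\sigma(W)<c_2\min\bigl(\sigma(P_0),\sigma(Q_0)\bigr).
\]
On the set
\[
\mathcal R:=(P\times Q)\cup(P_0\times W)\cup(W\times Q_0)
\]
the distance has a positive lower bound, and $\cA\le D_0/2$ on $\mathcal R\cap\Omega_0^2$.
\end{lemma}

\begin{proof}
Choose closed discs $P_1\subset\{\ell<0\}$ and $Q_1\subset\{\ell>0\}$, and let $P_0,Q_0$ be the concentric open discs of half the radius. By Vitali's theorem, add finitely many disjoint closed discs in $\{\ell\ne0\}$ until the uncovered $\sigma$-measure is less than $c_2\min(\sigma(P_0),\sigma(Q_0))$. Let $P$ and $Q$ be the unions of the interiors of the discs in $\{\ell<0\}$ and $\{\ell>0\}$, respectively.

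A closed connected manifold has a Morse function $G_0$ with exactly one local minimum and one local maximum \cite{Matsumoto}. Use an auxiliary metric that is Euclidean in the Morse charts. The gradient lines from the minimum to the maximum fill an open set of full measure. Let $\Psi$ be a homeomorphism that is radial in the Morse charts, equals $x\mapsto|x|x$ near their centers, is the identity outside them, and is a diffeomorphism away from the critical points. Put $H:=G_0\circ\Psi^{-1}-\max G_0$. Near a critical point, $H$ is a constant plus a function homogeneous of degree one, so $H$ is Lipschitz. Since $\|d\Psi\|\le C|\nabla G_0|$, the image under $\Psi$ of any gradient line has $H$-duration at most
\[
C\int\|d\Psi\|^2dt\le C\int|\nabla G_0|^2dt\le C\osc G_0 .
\]
Call the images of the lines from the minimum to the maximum \emph{meridians}. On coordinate balls $B^\mp(5r)$ around the minimum and the maximum, $H$ is a constant plus or minus $|x|$.

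By the disc theorem \cite[Chapter~8]{Hirsch}, two equally numerous finite families of disjoint embedded $n$-discs in $M$ differ by a diffeomorphism, after reflecting some of the embeddings. Composing $H$ with a diffeomorphism changes durations by a bounded factor. We may therefore assume that $P_0=B^-(r)$, $P_1=\overline{B^-(2r)}$ and $P\subset B^-(3r)$, and likewise for $Q$ and $B^+$. Let $W$ be the set of points outside $\overline P\cup\overline Q$ that lie on meridians.

For $j=1,3$, a radial segment followed by a spiral joins any nonzero point of $B^-(jr)$ to any point of $\partial B^-((j+1)r)$ with bounded $H$-duration. The reversed statement holds at the maximum. Combining these paths with meridians, every pair of noncritical points in $\mathcal R$ is joined by an ascending path of $H$-duration at most $C$. Put $F_0:=-2e^{-\beta H}$, and let $\Omega_0$ be the complement of the critical points. The cost of a path for $F_0$ is its $H$-duration divided by $\beta$. It suffices to take $\beta\ge2C/D_0$.
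\end{proof}

\subsection{Global Endpoint Connectivity}

\begin{theorem}\label{thm:main}
Let $M$ be a closed connected Riemannian manifold of dimension at least three, and let $\mu,\nu$ be probability measures on $M$ with smooth positive densities. For every $D_1>0$ there are a Lipschitz function $f:M\to\R$ and an open set $U$ of full measure such that $f$ is smooth on $U$, its gradient flow $\varphi_t$ is complete on $U$, and
\[
(\varphi_1)_*\mu=\nu,\qquad \int_0^1t\int_M|\nabla f|^2\,d\bigl((\varphi_t)_*\mu\bigr)\,dt<D_1 .
\]
\end{theorem}

\begin{proof}
A constant function works if $\mu=\nu$. Assume $\mu\ne\nu$ and take $D_0<D_1/2$.

\medskip\noindent\textit{Step 1: packing by boxes.}
Let $(F,\Omega)$ be a state, let $O\subset\Omega$ be open and nonempty, and let $\lambda'$ be positive, bounded and continuous on $O$. For small $J$, consider boxes with $\lambda'(o)\mu(A)=J$ whose centers lie in a fixed compact subset of $O$ carrying half of $\int_O\lambda'd\mu$. These boxes are small, their enlargements lie in $O$, and $\lambda'$ is within a factor two of $\lambda'(o)$ on $\hat A$. Take a maximal family with disjoint enlargements. Bounded dilates of its boxes cover the compact set. Its cardinality $q$ therefore satisfies
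\begin{equation}\label{eq:pack}
c_1\int_O\lambda'\,d\mu\le qJ\le2\int_O\lambda'\,d\mu ,
\end{equation}
with $c_1=c_1(n)\in(0,1)$. Put $c:=c_0c_1/2$ and $c_2:=c/10$, and start from the state given by Lemma~\ref{lem:initial}.

We apply Proposition~\ref{prop:insert} infinitely often. The successive values of $\eta$ are smaller than the lower bound for the distance on $\mathcal R$, and their sum is less than $D_0/2$. By (iv), every state satisfies $\cA<D_0$ on $\mathcal R\cap\Omega^2$. Hence sufficiently small boxes of equal capacity in $P,Q$, or in $P_0,W,Q_0$, always form a chain. Here we take $\lambda_A=\lambda(o)$ for the first and last boxes, and $\lambda_A=\lambda(o)+\lambda_0$ for a middle box, with a constant $\lambda_0\in(0,\frac12]$. For the current state, write
\[
\varrho:=\min\bigl(\sigma(P_0\cap\Omega),\sigma(Q_0\cap\Omega)\bigr).
\]
The construction proceeds in rounds, each consisting of Steps 2 and 3. At the start of each round,
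\begin{equation}\label{eq:invariant}
\sigma(W\cap\Omega)<c_2\varrho .
\end{equation}

\noindent\textit{Step 2: covering $W$.}
Skip this step if $W\cap\Omega$ is empty. Choose $\lambda_0$ so small that $w:=\int_{W\cap\Omega}(\lambda+\lambda_0)\,d\mu<c_2\varrho$. Pack $W\cap\Omega$ using $\lambda'=\lambda+\lambda_0$. As long as $2w\le c_1\varrho$, \eqref{eq:pack} provides at least as many boxes in $P_0\cap\Omega$ and in $Q_0\cap\Omega$, using $\lambda'=\lambda$. Form one chain for each box in $W$, and apply Proposition~\ref{prop:insert} with $\eta\le w$. By (iii), the new values satisfy
\[
w'\le(1-c)w,\qquad \varrho'\ge\varrho-5w .
\]
Under repetition, the total loss in $\varrho$ is at most $5w/c\le\varrho/2$. The condition $2w\le c_1\varrho$ therefore persists. In round $j$, repeat until $\mu(W\cap\Omega)<1/j$ and $\sigma(W\cap\Omega)<c_2\varrho/2$.

\medskip\noindent\textit{Step 3: covering $P$ and $Q$.}
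Pack $(P\setminus\partial P_0)\cap\Omega$ and $(Q\setminus\partial Q_0)\cap\Omega$ using $\lambda'=\lambda$. Pair as many boxes as possible into chains and apply Proposition~\ref{prop:insert}. Then $\sigma(\Omega)$ decreases by at least
\begin{equation}\label{eq:gain}
c\min\bigl(\sigma(P\cap\Omega),\sigma(Q\cap\Omega)\bigr).
\end{equation}
Since the enlarged boxes are disjoint, the boxes in $P_0$ carry at most a quarter of $\sigma(P_0\cap\Omega)$, and likewise for $Q_0$. For small $\eta$, the number $\varrho$ is therefore at most halved, and \eqref{eq:invariant} holds again.

\medskip\noindent\textit{Step 4: passage to the limit.}
Let $(F_j,\Omega_j)$ be the state after round $j$. The sets $\Omega_j$ decrease, and the quantities \eqref{eq:gain} are summable. Since $\lambda$ is bounded below on $P\cup Q$, one of $\mu(P\cap\Omega_j)$ and $\mu(Q\cap\Omega_j)$ tends to zero. Also $\mu(W\cap\Omega_j)\to0$. Exact sets have equal $\mu$- and $\nu$-measure, so
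\[
\int_{\Omega_j}(e^\ell-1)\,d\mu=0 .
\]
The integrand has a fixed sign and is bounded away from zero on each of $P$ and $Q$. Hence both measures tend to zero, and $\mu(\Omega_j)\to0$.

By (i), the functions $F_j$ converge uniformly to a Lipschitz function $f$. Once an exact set $U'$ has been inserted, the potential on it is never changed. The disjoint union $U$ of these sets is therefore exact for $f$. It has full measure because their boundaries are null. Summing (ii) gives $D(f)\le2D_0<D_1$.
\end{proof}

\subsection{Degeneracy of the Divergence}

If $\mu\ne\nu$, every connector has $D(f)>0$. Theorem~\ref{thm:main} therefore shows that there are infinitely many connectors modulo constants, and that the infimum of $D$ over them is zero and is not attained.

The degeneracy also affects smooth potentials. Following \cite{SDA}, let $D_{\rm WKL}(\mu\|\nu)$ be the infimum of $D(f)$ over connectors $f\in C^\infty(M)$, with value $+\infty$ if there is none.

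\begin{corollary}\label{cor:smooth}
Under the assumptions of Theorem~\ref{thm:main}, there are probability measures $\nu_j$ with smooth positive densities such that
\[
\|\nu_j-\nu\|_{\rm TV}\to0,\qquad D_{\rm WKL}(\mu\|\nu_j)\to0 .
\]
Consequently, let $d$ be the total variation distance or a Wasserstein distance, and let $\Theta$ be nondecreasing and positive on $(0,\infty)$. Then for no $\mu$ does $D_{\rm WKL}(\mu\|\nu)\ge\Theta(d(\mu,\nu))$ hold for all $\nu\ne\mu$.
\end{corollary}

\begin{proof}
Take a connector $f$ with $D(f)<1/j$ and exact set $U$. Choose a compact set $E\subset U$ with $\mu(M\setminus E)(1+\sup|f|)<1/j$. Let $\chi\in C_c^\infty(U;[0,1])$ equal one near $\varphi_{[0,1]}(E)$. Then $\chi f$ is smooth on $M$, and its flow agrees with that of $f$ on $E$ for $0\le t\le1$. Let $\nu_j$ be the image of $\mu$ under its time-one map. Then $\|\nu_j-\nu\|_{\rm TV}\le2/j$ and
\[
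D(\chi f)\le D(f)+2\sup|f|\,\mu(M\setminus E)\le3/j .
\]
The last assertion follows by fixing $\nu\ne\mu$, since $d(\mu,\nu_j)\to d(\mu,\nu)>0$.
\end{proof}

\section{Conclusion}

In dimension at least three, the $e_1$-connection joins every ordered pair of smooth positive densities on a closed connected manifold, once the potential is allowed to be merely Lipschitz on a closed null set. The connectivity found in \cite{DA} for Gaussian measures is thus a general phenomenon. Uniqueness and the lower bound on the divergence are not: the infimum over these connectors vanishes identically, and so does the lower-semicontinuous envelope in total variation of the smooth divergence. A WKL divergence that controls the distance between general densities needs a rule for selecting the connector, or a quantitative restriction on the potential.

The theorem does not assert that a connector can be chosen smooth everywhere, and it does not cover surfaces. Dimension three is used to separate the strings from each other and to leave the exact sets sideways.

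\appendix
\section{Construction of Exact Sets in a Bundle}\label{app}

We prove Proposition~\ref{prop:exact}. The set $U_\varepsilon$ is a union of thin slabs lying on invariant hypersurfaces. Constants may depend on $\Phi$ and $m$, but not on $\varepsilon$ or on the slab.

\subsection{Coordinates and an Approximate Solution}

Write $\xi=(x',r)$ and $x=(t,x')$. Call a function \emph{tempered} if it and each of its derivatives are $O(e^{\beta|t|})$ for every $\beta>0$, uniformly in all other variables and parameters. The symbol $\cT$ stands for any tempered quantity. The coefficients of the variational equation along the bundle tend to zero as $|t|\to\infty$. Gronwall's inequality, applied inductively to the higher variations, shows that $D\Phi$ and its inverse are tempered. So are the metric and its inverse in bundle coordinates, as well as $\ell$ and $m_G^{\pm1}$.

Put $\phi:=m/m_G\le\frac1{10}$. By \eqref{eq:profile} and the signs of $\ell(p_\pm)$, the function $\log\phi$ is tempered, and for some $\theta>0$,
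\[
C^{-1}e^{-C|t|}\le\phi/|\nabla r|\le Ce^{-20\theta|t|}.
\]
Fix $a\in\varepsilon\mathbb Z\cap[-1,1]$. On the invariant hypersurface $\{r=a,\ |x'|\le8\}$, regard $m$ and $\phi$ as functions of $x$, and put $w(x):=\varepsilon\phi/|\nabla r|$. Let $(x,y)$ be normal geodesic coordinates based on this hypersurface, with $y$ increasing in the direction of $\nabla r$. Put $\zeta:=y/w(x)$. By Taylor's formula, the point $(x,\zeta)$ has bundle coordinates
\[
\bigl(x+w\cT,\ a+\varepsilon\phi\zeta+w^2\cT\bigr).
\]
After $r-a$ is divided by $\varepsilon\phi$, this map is $C^1$-close to the identity. Hence the slabs $-1\le\zeta\le4$ are embedded, and they are disjoint for different $a$. In a slab,
\begin{equation}\label{eq:density}
\mu=(1+O(\varepsilon))\,\varepsilon m(x)\,dx\,d\zeta .
\end{equation}

At $y=0$ we have $\partial_yG=0$. Differentiating $\nabla G\cdot\nabla r=0$ in $y$ gives $\partial_y^2G=-\partial_t\log|\nabla r|$ there. Set
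\[
f_0:=G+\tfrac12y^2\,\partial_t\log\phi .
\]
Then $\partial_y^2f_0=\partial_t\log w$ at $y=0$. Since $\Delta_\mu G=\partial_t\log m_G$, in the coordinates $(x,\zeta)$ we obtain
\begin{equation}\label{eq:approx}
X_0:=\nabla f_0=\partial_t+w\cT,\qquad
u_0:=\Delta_\mu f_0=\partial_t\log m+w\cT,\qquad
\ell=\ell(x,0)+w\cT .
\end{equation}
The field $X_0$ is tangent to $\{\zeta=0\}$. By \eqref{eq:profile}, the leading terms in \eqref{eq:approx} satisfy \eqref{eq:exact} for the flow of $\partial_t$.

To avoid a lateral boundary, extend all data to $x'\in\R^{n-2}$. To do so, compose $w$, $m$, $X_0$, $u_0$, $\ell$ and the coefficients of the metric and the measure in $(x,y)$ with a smooth map $\R^{n-2}\to\{|x'|\le8\}$ that has bounded derivatives and is the identity on $\{|x'|\le7\}$. The expansions in \eqref{eq:approx} remain valid.

\subsection{Linear Estimates}

On $0\le\zeta\le4$ define
\[
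\mathcal Lk:=\Delta_\mu(w^2k)=\partial_\zeta^2k+\mathcal Ek,\qquad
\mathcal E=w\cT\partial_\zeta+w^2\sum_{|\iota|\le2}\cT D^\iota ,
\]
where $D$ denotes derivatives in $(x,\zeta)$. We impose $\partial_\zeta k=0$ at $\zeta=0$ and $k=0$ at $\zeta=4$. Fix $\beta_0\ge3\theta$ so large that $(\varepsilon/w)e^{\theta|t|}=O(e^{\beta_0|t|})$. For small $\varepsilon$ and $0\le\beta\le\beta_0$, every strong solution with $k=O(e^{\beta_0|t|})$ satisfies
\begin{equation}\label{eq:linear}
|\mathcal Lk|\le e^{\beta|t|}\quad\Longrightarrow\quad
|k|+|\partial_\zeta k|\le Ce^{\beta|t|},\qquad w|\partial_xk|\le Ce^{(\beta+\theta)|t|}.
\end{equation}
Indeed, $\mathcal L[(17-\zeta^2)\cosh\beta t]\le-\cosh\beta t$. Add an arbitrarily small multiple of the supersolution $(17-\zeta^2)(1+|x'|^2)^{1/2}\cosh((\beta_0+1)t)$, and apply the maximum principle for $\Delta_\mu$. This bounds $k$. After dilation by $1/w$, the slab is locally uniformly close to a flat slab, with all derivatives. The local $W^{2,p}$ estimates for the Dirichlet and Neumann problems \cite{ADN} then give $|\nabla(w^2k)|\le Cwe^{\beta|t|}$, and \eqref{eq:linear} follows.

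Let $v$ be a compactly supported $C^1$ function on $\{\zeta\ge0\}$ that vanishes for $\zeta\ge3$ and satisfies
\[
\|v\|:=\sup|v|+\sup e^{-\theta|t|}|Dv|\le1 .
\]
Exhaustion by bounded domains, with the same barrier, gives a unique bounded solution of $\mathcal Lk=v$. It belongs to $W^{3,p}_{\rm loc}$ for all $p<\infty$. By \eqref{eq:linear} and Schauder estimates at scale $w$,
\[
|k|+|\partial_\zeta k|\le C,\qquad w|\partial_xk|+|\partial_\zeta^2k|\le Ce^{\theta|t|},\qquad w^2|D^2k|\le Ce^{2\theta|t|}.
\]
The derivatives $\partial_xk$ satisfy the same boundary conditions, and
\[
\mathcal L\,\partial_xk=\partial_xv-(\partial_x\mathcal E)k ,
\]
where $\partial_x\mathcal E$ has the same form as $\mathcal E$. The right side is $O(e^{3\theta|t|})$, so \eqref{eq:linear} gives $|Dk|+w|D^2k|\le Ce^{4\theta|t|}$. It follows that $|\mathcal Ek|+|(\partial_x\mathcal E)k|\le Cwe^{5\theta|t|}$. The right side is therefore in fact $O(e^{\theta|t|})$, and \eqref{eq:linear} now gives $|\partial_\zeta\partial_xk|\le Ce^{\theta|t|}$.

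Let $X:=X_0+\nabla(w^2k)$, with components $(X^x,X^\zeta)$. The field $\nabla(w^2k)$ equals $(\partial_\zeta k)\partial_\zeta$ plus terms of the form $w^2\cT k$ and $w^2\cT Dk$. Hence $X^\zeta=0$ at $\zeta=0$, and
\begin{equation}\label{eq:X}
|X^x-\partial_t|+|DX^x|+|\partial_\zeta X^\zeta-v|\le C\varepsilon e^{-10\theta|t|},\qquad
|X^\zeta|\le C,\qquad |DX^\zeta|\le Ce^{\theta|t|}.
\end{equation}
Extend $X$, $u_0$ and $\ell$ to all $\zeta\ge0$ by composing with a smooth nondecreasing map $[0,\infty)\to[0,4)$ that is the identity on $[0,3]$ and is eventually constant. Since $v=0$ for $\zeta\ge3$, \eqref{eq:X} persists. Let $\varphi_s$ be the flow of $X$.

\subsection{The Fixed-Point Problem}

Put
\[
E:=-\ell\circ\varphi_1-\int_0^1u_0\circ\varphi_s\,ds,\qquad\text{so that}\qquad
XE=-(X\ell)\circ\varphi_1-u_0\circ\varphi_1+u_0 .
\]
Choose smooth functions $\chi_\pm(t)$ with sum one such that $\chi_\pm=0$ for $\pm t\le-1$. The locally finite sum
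\[
\omega:=\sum_{i\ge1}(\chi_+E)\circ\varphi_{-i}-\sum_{i\ge0}(\chi_-E)\circ\varphi_i
\]
solves $\omega\circ\varphi_1-\omega=E$. Thus \eqref{eq:exact} holds for $f_0+w^2k$ along every orbit in $\{|x'|\le7,\ \zeta\le3\}$ on which $v=X\omega$.

Let $\chi_j$ be cutoffs, with derivatives bounded uniformly in $j$, equal to one on $\{|t|\le j,\ |x'|\le2,\ \zeta\le2\}$ and supported in $K_j:=\{|t|\le j+1,\ |x'|\le3,\ \zeta\le3\}$. On the unit ball of the space of $C^1$ functions supported in $K_j$, define
\[
\mathcal F_j(v):=X(\chi_j\omega).
\]
By Schauder estimates, $X$ is locally bounded in $C^{1,1/2}$. The formulas for $E$ and $XE$ show that $\omega$ and $X\omega$ have the same regularity. Hence $\mathcal F_j$ is compact. It is continuous because $X$ depends continuously on $v$ in $C^{1,1/2}_{\rm loc}$. By the Leray--Schauder alternative \cite{GD}, it has a fixed point unless $v=s\mathcal F_j(v)$ for some $s\in[0,1]$ and some $v$ with $\|v\|=1$. We show that every solution of this equation in the unit ball has $\|v\|\le C\varepsilon$.

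By \eqref{eq:X}, a variation $(\delta x,\delta\zeta)$ along an orbit satisfies
\begin{equation}\label{eq:var}
|\delta\dot x|\le C\varepsilon e^{-10\theta|t|}(|\delta x|+|\delta\zeta|),\qquad
\delta\dot\zeta=(\partial_\zeta X^\zeta)\,\delta\zeta+O(e^{\theta|t|})|\delta x| .
\end{equation}
Take unit initial data and a time interval of length at most one. As long as $|\delta x|\le2$, we have $|\delta\zeta|\le Ce^{\theta|t|}$, and so $\delta x$ changes by only $O(\varepsilon e^{-9\theta|t|})$. Thus, for $|s|\le1$, we have $\|D\varphi_s\|\le Ce^{\theta|t|}$, and $x\circ\varphi_s=(t+s,x')+O(\varepsilon e^{-9\theta|t|})$ in $C^1$. The leading terms of \eqref{eq:approx} cancel in $E$ and $XE$, so
\begin{equation}\label{eq:E}
|E|+|DE|+|XE|+|D(XE)|\le C\varepsilon e^{-8\theta|t|}.
\end{equation}
In particular, $|\omega|+|X\omega|\le C\varepsilon$.

Now suppose that $v=sX(\chi_j\omega)$. The integral of $v$ over any orbit segment is then $O(\varepsilon)$. By \eqref{eq:X}, the same holds for $\partial_\zeta X^\zeta$ and for the coordinate divergence of $X$. We can therefore integrate \eqref{eq:var} for all time, starting at a point with $|t|\le1$. For every $u\in\R$, the matrix $D\varphi_u$ at such a point has $x$-rows $(I,0)+O(\varepsilon)$, last row $O(e^{\theta|u|})$, and determinant $1+O(\varepsilon)$. By Cramer's rule, its inverse is $O(e^{\theta|u|})$ and has $(\zeta,\zeta)$-entry $1+O(\varepsilon)$.

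This has two consequences. First, integrate that entry along a vertical segment starting on the invariant set $\{\zeta=0\}$. Together with \eqref{eq:X}, this gives
\begin{equation}\label{eq:confine}
\varphi_u(0,x',\zeta)=\bigl(u+O(\varepsilon),\ x'+O(\varepsilon),\ (1+O(\varepsilon))\zeta\bigr)\qquad(u\in\R).
\end{equation}
Second, the derivative of the flow between points with time coordinates $t$ and $t'$ is $O(e^{\theta(|t|+|t'|)})$, as one sees by factoring through $t=0$. Summing \eqref{eq:E} along an orbit therefore gives $|D\omega|+|D(X\omega)|\le C\varepsilon e^{\theta|t|}$. With \eqref{eq:X}, we obtain $\|\mathcal F_j(v)\|\le C\varepsilon$, uniformly in $j$.

For small $\varepsilon$, each $\mathcal F_j$ thus has a fixed point $v_j$. The values of $\mathcal F_j(v)$ on a compact set depend only on $X$ on a larger compact set. Local bounds for $v_j$ in $C^{i,1/2}$ give local bounds for $X$, and hence for $v_j$, in $C^{i+1,1/2}$. A subsequence therefore converges locally in $C^\infty$. The limit is smooth up to $\zeta=0$, obeys all the estimates above, and satisfies $v=X\omega$ on $\{|x'|\le2,\ \zeta\le2\}$.

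\subsection{Proof of Proposition~\ref{prop:exact}}

Label each orbit by the point $(x_0',\zeta_0)$ at which it crosses $t=0$. Let $U^a$ be the union of the orbits with $|x_0'|<1$ and $0<\zeta_0<1$. By \eqref{eq:confine}, these orbits stay in the region where $v=X\omega$. Hence $U^a$ is exact for $f_0+w^2k$. Its boundary consists of $p_\pm$ and the orbits with labels on the boundary of the label set, so it is null.

Extend $k$ smoothly to $\zeta<0$ by Seeley's operator in the variable $\zeta$ \cite{Seeley}. For each $x$, this increases the suprema over $\zeta$ of $k$ and its first derivatives by at most a constant factor. Let $\tilde\chi(x',\zeta)$ equal one on $\{|x'|\le2,\ 0\le\zeta\le2\}$ and be supported in $\{|x'|\le3,\ -1<\zeta<3\}$. Put
\[
h_\varepsilon:=\sum_a\tilde\chi\,(f_0-G+w^2k),\qquad U_\varepsilon:=\bigcup_aU^a .
\]
Then $|h_\varepsilon|+|\nabla h_\varepsilon|\le Cwe^{5\theta|t|}$. Since $1/|\nabla G|$ is tempered, (a) follows. The convergence in (b) follows from \eqref{eq:density} and \eqref{eq:confine}, because the sum over $a$ is a Riemann sum and $m$ decays exponentially.

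For (c), let $\mathcal V^a$ be the part of the slab whose labels satisfy $0\le\zeta_0\le2$. From a point $\varphi_{u_0}(0,x_0',\zeta_0)$ of $\mathcal V^a\setminus\overline{U^a}$, follow the path
\[
u\longmapsto\varphi_{u_0\pm u}\bigl(0,\ x_0'+ue/(4\alpha),\ \zeta_0\bigr),\qquad u\ge0,
\]
where $e=x_0'/|x_0'|$, or any unit vector if $x_0'=0$. Its label stays outside the closed label set of $U^a$, so it misses $\overline{U_\varepsilon}$. From a point outside all the sets $\mathcal V^a$, follow the analogous path $u\mapsto\Phi(t\pm u,\ x'+ue/(4\alpha),\ r)$. Since $r$ is constant, this path can first meet a set $\mathcal V^a$ only where $\zeta_0=2$. If it does, switch to the first kind of path.

The bounds on $D\varphi_u$ show that the velocity of either path differs from $\pm\nabla G$ by at most $(\frac14+O(\varepsilon))|\nabla G|$. Here the growth of the last row of $D\varphi_u$ is harmless, because $\partial_\zeta$ has length $w$. The combined path reaches $\Phi(\R\times\partial B_5)$ within parameter length $48\alpha$. With the appropriate orientation it is ascending for $G+h_\varepsilon$, and its duration is at most an absolute constant times $\alpha$. \qed

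\end{document}
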